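\documentclass[11pt,a4paper,onecolumn]{article}
\usepackage[left=1.8cm,right=1.8cm,top=1.8cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\mA}{{\bm A}}
\newcommand{\mL}{{\bm L}}
\newcommand{\vb}{{\bm b}}
\newcommand{\vx}{{\bm x}}
\newcommand{\one}{{\bm 1}}
\newcommand{\sC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\newcommand{\xt}{\widetilde{\vx}}
\newcommand{\at}{\widetilde{\bm a}}
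\newcommand{\lams}{\lambda_\star}
\newcommand{\lamp}{\lambda_{\mathrm p}}
\newcommand{\lamc}{\lambda_{\mathrm c}}
\newcommand{\lamb}{\bar\lambda}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\nh}{\hat n}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Exact Spectral Gap and Mixing Times of\\
Quantum Network Flows for Linear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang, Ren, Wang and Shi introduced a quantum network that solves
linear equations by row-local pumping and swaps. For uniquely solvable
equations, they placed the spectral gap of its generator between
$\lams/2$ and $\lams$, where $\lams$ is the decay rate of the node
marginals. We prove that the spectrum is real and that the gap equals
$\lams$, on every connected graph and for every equation with nonzero
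augmented rows, consistent or not.
When the solution is unique, we determine the worst-case trace distance
at all times, up to universal constants, from two node-level quantities.
On $N$ nodes this distance is at most $5Ne^{-\lams t}$, which doubles
the known exponent. A sequence of such networks has cutoff exactly when
the product of gap and mixing time diverges. If, in addition, the swap
gain exceeds an explicit threshold, a closed formula gives the mixing
time at any accuracy $\varepsilon\le1/2$ to within $5/\lams$.
For multiple solutions, we identify the limit of the joint network
state. For inconsistent equations of full column rank, the joint state
converges at rate $\lams$ with a prefactor polynomial in $N$, the
register dimension, and $\lams t$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A dissipative quantum solver stores its answer in a stationary state,
so its running time is the mixing time of a Lindblad evolution.
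\citet{Shang2026} gives such a solver for linear systems on one register.
\citet{JRWS2026} give a distributed one. Each of $N$ nodes pumps its
register into the hyperplane defined by one equation row, and the
registers are exchanged along a graph, as in quantum consensus
\citep{MST2015,SDPJ2016}.
The node marginals of this network follow a closed linear system of
polynomial size, with decay rate $\lams$.

The joint state lives in a space of exponential dimension, and less is
known about it. For a unique solution, Theorem~1 of \citet{JRWS2026}
and the estimate following it bound the spectral gap $g$ and the
worst-case trace distance $\Delta(t)$ by
\begin{equation}
\frac{\lams}{2}\le g\le\lams,
\qquad
\Delta(t)\le(\sqrt2N)^{1/2}e^{-\lams t/2}.
\label{eq:known}
\end{equation}
The factor two enters when fidelity is converted to trace distance.
For multiple solutions and for inconsistent equations, their
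convergence theorems concern the marginals only.

Exact one-particle reductions are known for several classical processes.
The prototype is Aldous' identity for the interchange process, proved by
\citet{CLR2010}. \citet{Cesi2020} and \citet{Ghosh2023} extend it to
particles with group-valued internal states, when the site generators
are multiples of one fixed generator. \citet{LP2026} treat hypergraph
walks on the same groups. \citet{Zhu2026} allows arbitrary symmetric
internal transitions and reduces the gap to a representation whose
dimension is still exponential in the number of sites.
The pumps of different rows generally do not commute and are not
unital, so these results do not give the gap of the solver.

For mixing times, the closest work is that of \citet{Salez2023} on
reversible exclusion with reservoirs. He bounds the distance to
equilibrium from both sides by a one-particle quantity and deduces a
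cutoff criterion. Our Theorem~\ref{thm:unique} is modeled on this result.
His proof uses negative dependence, and the term whose sign gives that
property classically becomes an indefinite operator here.
\citet{SS2026} show that non-equilibrium exclusion has real spectrum and
bound its mixing time by coupling. Cutoff for quantum evolutions was
introduced by \citet{KRW2012}, who treat product and commuting generators.

We analyze the solver by conditioning on the swap history, which turns
the evolution into a permuted product of one-register channels.
Two estimates on these channels drive the proofs. A second-moment bound
controls all modes that are damped on two or more registers.
A time-reversal identity shows that, for a unique solution, the
maximally mixed state has the worst node infidelity up to a factor two,
in every dimension. We obtain three groups of results.

\begin{itemize}
\item For every equation with nonzero augmented rows and every connected
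graph, the generator has real spectrum and $g=\lams$
(Theorem~\ref{thm:gap}). This removes both the factor two and the
uniqueness assumption from the gap bound in \eqref{eq:known}.

\item For a unique solution, we determine $\Delta(t)$ up to universal
constants, prove $\Delta(t)\le5Ne^{-\lams t}$, and characterize cutoff
(Theorem~\ref{thm:unique}). Above explicit gain thresholds, we give a
formula for the mixing time and its order in terms of the equation data
(Theorem~\ref{thm:gain} and Proposition~\ref{prop:data}).

\item We prove full-network convergence bounds in two further cases.
For multiple solutions, we find the limit and bound the distance to it
by a pumping term and a pure consensus term
(Theorem~\ref{thm:multiple}). For inconsistent equations of full column
rank, we obtain the rate $\lams$ with a polynomial prefactor
(Theorem~\ref{thm:inconsistent}).
\end{itemize}

\textit{Notation:}
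The Euclidean and operator norms are written $\|\cdot\|$, and the trace
and Hilbert--Schmidt norms $\|\cdot\|_1$ and $\|\cdot\|_2$.
Operators carry the inner product $\langle X,Y\rangle=\Tr(X^\dagger Y)$.
Tuples indexed by the nodes carry the sum of the componentwise inner
products, and $\one\otimes Z=(Z,\ldots,Z)$.
For a linear map $T$ on operators, $\|T\|_{\rm F}$ is the Frobenius norm
of its matrix in an orthonormal basis.
A superscript $(k)$ means action on register $k$.
The pseudoinverse of $Q$ is $Q^+$, and $\{X,Y\}=XY+YX$.
All logarithms are natural.

\section{Problem Setup and Path Representation}
\label{sec:setup}

\subsection{Equation Encoding and Network Dynamics}

We recall the model of \citet{JRWS2026}.
Let $\mA\in\sC^{N\times m}$ and $\vb\in\sC^N$, with $N\ge2$, $m\ge1$,
and $d=m+1$. The rows of $[\mA,-\vb]$ are assumed nonzero.
Let $\bra{\at_k}$ be the $k$th row after normalization, and set
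\[
\Pi_k=\proj{\at_k},\qquad
\cN=\bigcap_{k}\ker\Pi_k,\qquad r=\dim\cN .
\]
If $\mA\vx=\vb$ has a unique solution $\vx^\star$, then $r=1$ and $\cN$
is spanned by the unit vector $\xt$ proportional to $(\vx^\star,1)$.
Multiple solutions give $r\ge2$. An inconsistent equation of full column
rank gives $r=0$.

Node $k$ holds a register $\sC^d$ and applies, with $\gamma_k>0$, the
Lindblad generator
\begin{equation}
\cD_k(\varrho)=\gamma_k\Bigl[\bra{\at_k}\varrho\ket{\at_k}
\frac{I-\Pi_k}{m}-\frac12\{\Pi_k,\varrho\}\Bigr].
\label{eq:pump}
\end{equation}
We write $Q=\sum_k\gamma_k\Pi_k$, let $\mu$ be its smallest positive
eigenvalue, and put $\gamma_{\max}=\max_k\gamma_k$.
The nodes form a connected undirected graph with weights $a_{jk}\ge0$,
Laplacian $\mL$, and algebraic connectivity $\lambda_2>0$.
For a gain $K>0$, put $w_{jk}=Ka_{jk}$. With $U_{jk}$ the swap of
registers $j$ and $k$, the network evolves by $\dot\rho=\cL(\rho)$, where
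\begin{equation}
\cL=\cS+\sum_k\cD_k^{(k)},\qquad
\cS(\rho)=\sum_{j<k}w_{jk}(U_{jk}\rho U_{jk}-\rho).
\label{eq:network}
\end{equation}
These assumptions are in force throughout.

Let $\Sym$ average an operator over all permutations of the registers.
We use the theorem of \citet{CLR2010} in the following form.
In any unitary representation $R$ of the symmetric group, the operator
$\sum_{j<k}w_{jk}(I-R((jk)))$ is at least $K\lambda_2$ on the orthogonal
complement of the invariant vectors. In particular,
\begin{equation}
\Sym(X)=0\quad\Longrightarrow\quad
-\langle X,\cS(X)\rangle\ge K\lambda_2\|X\|_2^2 .
\label{eq:aldous}
\end{equation}

\subsection{Marginal Dynamics}

Partial traces of \eqref{eq:network} give the closed equations
\begin{equation}
\dot\rho_k=\sum_jw_{jk}(\rho_j-\rho_k)+\cD_k(\rho_k)
\label{eq:reduced}
\end{equation}
for the node states. Let $\cV$ be the real space of traceless Hermitian
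operators on $\sC^d$, and let $P_k=-\cD_k|_{\cV}$.
As observed by \citet{JRWS2026}, $P_k$ is symmetric and positive
semidefinite. Indeed,
\begin{equation}
\langle Z',P_k(Z)\rangle=\gamma_k\Bigl[
\operatorname{Re}\bra{\at_k}Z'Z\ket{\at_k}
+\frac1m\bra{\at_k}Z'\ket{\at_k}\bra{\at_k}Z\ket{\at_k}\Bigr].
\label{eq:form}
\end{equation}
Traceless solutions of \eqref{eq:reduced} evolve by $e^{-tM_K}$, where
\[
M_K=K\mL\otimes\id+\operatorname{diag}(P_1,\ldots,P_N).
\]
The marginal rate $\lams=\lams(K)$ is the smallest positive eigenvalue
of $M_K$.

Let $\cV_0=\bigcap_k\ker P_k$, and let $\cV_1$ be its orthogonal
complement in $\cV$. Both spaces are invariant under every $P_k$.
By \eqref{eq:form}, $\cV_0$ consists of the elements of $\cV$ supported
on $\cN$. On $\cV_0^N$ the operator $M_K$ is $K\mL\otimes\id$.
On $\cV_1^N$ it is positive definite by connectivity, and we denote its
smallest eigenvalue there by $\alpha(K)$. Thus
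\begin{equation}
\lams(K)=
\begin{cases}
\alpha(K),&\cV_0=\{0\},\\
\min\{\alpha(K),K\lambda_2\},&\cV_0\ne\{0\}.
\end{cases}
\label{eq:rate-split}
\end{equation}
Since $2M_{K/2}\succeq M_K$, we also have
\begin{equation}
2\alpha(K/2)\ge\alpha(K)\ge\lams(K).
\label{eq:half-gain}
\end{equation}

\subsection{Path Representation}

We use the standard stirring construction \citep[Ch.~VIII]{Liggett1985}.
Give each edge an independent Poisson clock of rate $w_{jk}$, and
exchange the contents of its endpoints when the clock rings.
Let $\pi_t(k)$ be the position at time $t$ of the content that started
at $k$. Define the random \emph{path channel} $\Phi_k(t)$ by
$\dot\Phi_k=\cD_{\pi_t(k)}\circ\Phi_k$ and $\Phi_k(0)=\id$.

Put $\cD=\sum_k\cD_k^{(k)}$. The Dyson expansion of $e^{t\cL}$ in the
swap terms is the expectation, over the clocks, of the map that applies
a swap at each ring and evolves by $\cD$ between rings.
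Moving all swaps to the end gives
\begin{equation}
e^{t\cL}(X)=\EE\Bigl[U_{\pi_t}
\bigl(\Phi_1(t)\otimes\cdots\otimes\Phi_N(t)\bigr)(X)\,
U_{\pi_t}^\dagger\Bigr],
\label{eq:paths}
\end{equation}
where $U_\pi$ moves register $k$ to position $\pi(k)$.
This identity remains valid when the $\cD_k$ are replaced by arbitrary
linear maps. Let $T_k(t)$ be the restriction of $\Phi_k(t)$ to $\cV_1$.
It is a product of maps $e^{-sP_j}$ and hence a contraction.

\begin{lemma}
\label{lem:moment}
For every $t\ge0$,
\[
\sum_k\EE\|T_k(t)\|_{\rm F}^2\le Nd^2e^{-2\alpha(K/2)t}.
\]
\end{lemma}

For a consistent equation, let $\Pi_\cN$ be the projector onto $\cN$,
and define
\[
E=I-\Pi_\cN,\qquad \omega=\frac{\Pi_\cN}{r},\qquad
z=\frac Id-\omega,\qquad \nh=\sum_kE^{(k)}.
\]
The observable $\nh$ counts the registers outside the solution space.
Let $\Theta_0$, $\Theta_1$, and $\Theta_{\ge2}$ be its spectral
projectors for the indicated values. The network fidelity is
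$F(t)=\Tr(\Theta_0\rho(t))$.

Write $\rho^{\rm mix}(t)$ for the trajectory starting at
$(I/d)^{\otimes N}$, and set $\bm z=\one\otimes z$.
Since $E=rz+(1-r/d)I$ and $\omega$ is stationary, the mean count along
this trajectory is
\begin{equation}
q(t)=\Tr\bigl(\nh\,\rho^{\rm mix}(t)\bigr)
=r\langle\bm z,e^{-tM_K}\bm z\rangle .
\label{eq:q}
\end{equation}
Define the \emph{population rate} $\lamp$ as the smallest eigenvalue of
$M_K$ whose eigenspace is not orthogonal to $\bm z$.
Since $z\in\cV_1$, we have $\lamp\ge\lams$. The spectral theorem gives
\begin{equation}
q(t+s)\le e^{-\lamp s}q(t)\quad(s,t\ge0),
\qquad q(0)=N(1-r/d).
\label{eq:q-decay}
\end{equation}

\begin{lemma}
\label{lem:mixed}
Suppose that $\mA\vx=\vb$ is consistent.
Let $\Phi$ be a finite product of channels $e^{s\cD_j}$, and put
$p=\Tr(E\,\Phi(I/d))$. Then
\begin{equation}
\Phi(I/d)=\sigma+(1-p)\omega
\quad\text{with}\quad\sigma=E\sigma E\succeq0,
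\qquad
pE\preceq\Phi^\dagger(E)\preceq(r+1)pE .
\label{eq:mixed}
\end{equation}
Every trajectory of the network satisfies
\begin{equation}
1-F(t)\le\Tr(\nh\rho(t))\le(r+1)q(t),
\label{eq:fid-upper}
\end{equation}
and the trajectory $\rho^{\rm mix}$ satisfies
\begin{equation}
\frac{q(t)}{2+q(t)}\le1-F(t)\le q(t).
\label{eq:fid-mixed}
\end{equation}
\end{lemma}

\section{Spectral Gap and Mixing Analysis}
\label{sec:main}

\subsection{Exact Spectral Gap}

The full-network gap $g(K)$ is the minimum of
$-\operatorname{Re}\lambda$ over the nonzero eigenvalues of $\cL$.
Writing $\rho(\infty)$ for the limit of a trajectory, whose existence is
part of the next theorem, define
\[
\Delta(t)=\max_{\rho(0)}\frac12\|\rho(t)-\rho(\infty)\|_1,
\qquad
\tmix(\varepsilon)=\inf\{t\ge0:\Delta(t)\le\varepsilon\}.
\]
The maximum includes entangled initial states. The function $\Delta$ is
nonincreasing because channels contract the trace norm.

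\begin{theorem}
\label{thm:gap}
Whether or not $\mA\vx=\vb$ is consistent, the spectrum of $\cL$ is real
and
\begin{equation}
g(K)=\lams(K)\qquad\text{for every }K>0 .
\label{eq:gap}
\end{equation}
Every trajectory converges, and
\begin{equation}
\Delta(t)\ge\frac12e^{-\lams t},
\qquad
\lim_{t\to\infty}\frac1t\log\Delta(t)=-\lams .
\label{eq:exponent}
\end{equation}
\end{theorem}

The gap of a generator of dimension $d^{2N}$ is therefore an eigenvalue
of a symmetric matrix of dimension $N(d^2-1)$.
For consistent equations, the monotonicity, concavity, and large-gain
expansion proved for $\lams$ in \citet[Theorem~2]{JRWS2026} now hold
for $g$. The proof uses only that the $\cD_k$ are Lindblad generators
with symmetric positive semidefinite $P_k$, so it also applies to other
local dissipators with this property.

\subsection{Trace Distance and Cutoff for a Unique Solution}

For a unique solution, the target is $\proj{\xt}^{\otimes N}$.
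The trace distance detects both the population outside the target and
the coherence with it. The node coherences
$c_k=E\rho_k\ket{\xt}$ lie in $\xt^\perp$.
By \eqref{eq:pump} and \eqref{eq:reduced}, they satisfy
\[
\dot{\bm c}=-H\bm c,\qquad
H=K\mL\otimes I+\frac12\operatorname{diag}
(\gamma_1\Pi_1,\ldots,\gamma_N\Pi_N)
\quad\text{on }(\xt^\perp)^N .
\]
Let the \emph{coherence rate} $\lamc>0$ be the smallest eigenvalue of
$H$, and set
\[
\chi(t)=\frac12\max\bigl\{\|e^{-tH}\bm u\|:
u_k\in\xt^\perp,\ \|u_k\|\le1\text{ for all }k\bigr\}.
\]

By \eqref{eq:q-decay}, $q(0)\ge1$ and there is a unique $t_\star\ge0$
with $q(t_\star)=1$. It satisfies $t_\star\le\log N/\lamp$.
A sequence of networks has \emph{cutoff} if
$\tmix(\varepsilon)/\tmix(1/4)\to1$ for every $\varepsilon\in(0,1)$.
The equation, its dimension, the graph, and all rates may vary along
the sequence.

\begin{theorem}
\label{thm:unique}
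Suppose that $\mA\vx=\vb$ has a unique solution. For every $t\ge0$,
\begin{equation}
\frac1{10}\min\{1,q(t)+\chi(t)\}
\le\Delta(t)\le\frac92q(t)+\chi(t)
\le5Ne^{-\lams t}.
\label{eq:two-sided}
\end{equation}
The rates satisfy $\lams=\min\{\lamp,\lamc\}$ and $\lamp\le2\lamc$.
For every $\varepsilon\in(0,1)$,
\begin{equation}
t_\star-\frac1{\lams}\log\frac{2}{1-\varepsilon}
\le\tmix(\varepsilon)
\le t_\star+\frac1{\lams}\log\frac6\varepsilon .
\label{eq:window}
\end{equation}
A sequence of such networks has cutoff if and only if
$\lams t_\star\to\infty$, or equivalently $\lams\tmix(1/4)\to\infty$.
\end{theorem}

The last bound in \eqref{eq:two-sided} is the square of the bound in
\eqref{eq:known}, up to a constant factor.
It replaces the sufficient evolution time
$\lams^{-1}\log(\sqrt2N/\varepsilon^2)$ by
$\lams^{-1}\log(5N/\varepsilon)$.
By \eqref{eq:exponent}, the coefficient of $\log(1/\varepsilon)$ is now
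optimal on every instance.

\subsection{Mixing Time at Large Gain}

When consensus is fast compared with pumping, the slow modes are spread
over the nodes. The two rates then determine $q$ and $\chi$ up to
constants. Define
\[
R(t)=Ne^{-\lamp t}+\sqrt N\,e^{-\lamc t},
\qquad
t_\varepsilon=\max\Bigl\{\frac{\log(N/\varepsilon)}{\lamp},
\frac{\log(\sqrt N/\varepsilon)}{\lamc}\Bigr\}.
\]

\begin{theorem}
\label{thm:gain}
Suppose that $\mA\vx=\vb$ has a unique solution and
$K\lambda_2\ge2\mu/N$. For all $t\ge0$ and $\varepsilon\in(0,1/2]$,
\begin{equation}
\min\Bigl\{\frac1{10},\frac{R(t)}{40}\Bigr\}
\le\Delta(t)\le\frac92R(t),
\qquad
|\tmix(\varepsilon)-t_\varepsilon|\le\frac5{\lams}.
\label{eq:large-gain}
\end{equation}
Every sequence of such networks with $N\to\infty$ has cutoff at time
$\log N/\lamp$.
\end{theorem}

The rates can in turn be estimated from the equation data.
Let $\lamb$ be the smallest positive eigenvalue of
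$\bar P=N^{-1}\sum_kP_k$. For consistent equations,
\citet[Theorem~2]{JRWS2026} prove
\begin{equation}
\frac{\lamb}{2}\min\Bigl\{1,\frac{K\lambda_2}{2\gamma_{\max}}\Bigr\}
\le\lams\le\lamb,
\qquad
\frac{\mu}{m+1}\le N\lamb\le\frac\mu2 .
\label{eq:known-rates}
\end{equation}
The last two bounds differ by a factor of order $m$. For a unique
solution, the next two differ by a factor of at most four.

\begin{proposition}
\label{prop:data}
Suppose that $\mA\vx=\vb$ has a unique solution. Then
\begin{equation}
\frac1{\Tr Q^++1/\mu}\le N\lamb\le\frac{1+1/m}{\Tr Q^+}.
\label{eq:data}
\end{equation}
If also $K\lambda_2\ge2\gamma_{\max}$ and $\varepsilon\in(0,1/4]$, then
$\tmix(\varepsilon)$ lies between two universal positive multiples of
$N\Tr(Q^+)\log(N/\varepsilon)$.
\end{proposition}

Either rate can be the gap. For $m=1$ and equal pumping rates $\gamma$,
all $\Pi_k$ equal $E$, so $\lamp=\gamma$ and $\lams=\lamc=\gamma/2$.
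Cutoff then occurs at $\log N/(2\lams)$.

For the other case, take $m=3$, $\vb=0$, unit pumping rates, and a
matrix $\mA$ in which each coordinate row occurs $N/3$ times.
Then $Q=NE/3$, and \eqref{eq:known-rates} and \eqref{eq:data} give
$\lams\le4/27$. As $K\to\infty$, $\lamc$ tends to the smallest
eigenvalue of $H$ compressed to constant tuples, which is $1/6>4/27$.
Hence $\lams=\lamp$ for large $K$. By Theorem~\ref{thm:gain}, the
prefactor $5N$ in \eqref{eq:two-sided} is optimal up to a constant.

\subsection{Network Convergence for Multiple Solutions}

With multiple solutions, the network retains part of its initial state.
Define the one-register channel
\[
\Lambda(\varrho)=\Pi_\cN\varrho\,\Pi_\cN+\Tr(E\varrho)\,\omega .
\]
Let $\Delta_{\rm sw}(t)$ be the maximum of
$\frac12\|e^{t\cS}(\rho)-\Sym(\rho)\|_1$ over states $\rho$ supported on
$\cN^{\otimes N}$. It depends only on the swap rates and on $r$.

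\begin{theorem}
\label{thm:multiple}
Suppose that $\mA\vx=\vb$ is consistent. Then
$\rho(\infty)=\Sym\bigl(\Lambda^{\otimes N}(\rho(0))\bigr)$, and
\begin{equation}
\max\Bigl\{\Delta_{\rm sw}(t),\frac{q(t)}{2+q(t)}\Bigr\}
\le\Delta(t)\le\Delta_{\rm sw}(t)+2\sqrt{(r+1)q(t)} .
\label{eq:multiple}
\end{equation}
From the maximally mixed initial state,
\begin{equation}
\frac{q(t)}{2+q(t)}
\le\frac12\|\rho^{\rm mix}(t)-\omega^{\otimes N}\|_1\le q(t).
\label{eq:multiple-mixed}
\end{equation}
\end{theorem}

The maximally mixed state is the initialization that \citet{JRWS2026}
use to guarantee a valid readout. For this initialization,
\eqref{eq:multiple-mixed} determines the distance within a factor three,
whatever the dimension of the solution space.

\subsection{Network Convergence for Inconsistent Equations}

When $r=0$, the pumps have no common dark state, and the fidelity
estimates above are unavailable. Lemma~\ref{lem:moment} still controls
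the loss of memory.

\begin{theorem}
\label{thm:inconsistent}
Suppose that $\mA\vx=\vb$ is inconsistent and $\mA$ has full column rank.
Then the network has a unique stationary state, and for every $t\ge0$,
\begin{equation}
\Delta(t)\le\min\Bigl\{Nd^2e^{-\lams(K/2)t},\;
N^3d^5\bigl(3+\lams(K)t\bigr)e^{-\lams(K)t}\Bigr\}.
\label{eq:inconsistent}
\end{equation}
\end{theorem}

By \eqref{eq:half-gain}, the first bound gives
$\tmix(\varepsilon)\le2\log(Nd^2/\varepsilon)/\lams(K)$.
The second has the optimal exponent.
Both apply to the scaled least-squares encoding of \citet{JRWS2026},
which replaces $\vb$ by a positive multiple.

\section{Conclusions}

The spectral gap of the pumping and swap network always equals the rate
of its marginals. For a unique solution, the marginal dynamics also
determine the trace distance up to universal constants and decide
whether cutoff occurs. The other cases are less completely described.
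For multiple solutions, we have not estimated the consensus term
$\Delta_{\rm sw}$. For inconsistent equations, we have not optimized the
prefactors in \eqref{eq:inconsistent} and make no claim about cutoff.

\appendix
\section{Proofs of Main Results}

\subsection{Proof of Lemma~\ref{lem:moment}}
\begin{proof}
Define symmetric maps on $\cV_1$ by
\[
G_j(t)=\sum_k\EE\bigl[\mathbf 1_{\{\pi_t(k)=j\}}T_k(t)T_k(t)^\top\bigr],
\qquad G_j(0)=\id .
\]
Each $\pi_t(k)$ is a random walk with rates $w_{jl}$, and
$\dot T_k=-P_{\pi_t(k)}T_k$. Therefore
\[
\dot G_j=\sum_lw_{jl}(G_l-G_j)-P_jG_j-G_jP_j .
\]
Let $(e_i)$ be an orthonormal basis of $\cV_1$, and put
$\bm g_i=(G_1e_i,\ldots,G_Ne_i)$. Symmetry of the $G_j$ gives
\[
\begin{aligned}
-\frac12\frac{d}{dt}\sum_j\|G_j\|_{\rm F}^2
&=\sum_{j<l}w_{jl}\|G_j-G_l\|_{\rm F}^2+2\sum_j\Tr(G_jP_jG_j)\\
&=2\sum_i\langle\bm g_i,M_{K/2}\,\bm g_i\rangle
\ge2\alpha(K/2)\sum_j\|G_j\|_{\rm F}^2 .
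\end{aligned}
\]
So the norm of the tuple $\bm G(t)$ decays at least at rate
$2\alpha(K/2)$. By Cauchy--Schwarz,
\[
\sum_k\EE\|T_k(t)\|_{\rm F}^2=\sum_j\Tr G_j(t)
=\langle\bm G(0),\bm G(t)\rangle
\le N\dim\cV_1\;e^{-2\alpha(K/2)t}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mixed}}
\begin{proof}
\emph{Block form.} We have $\Pi_k=E\Pi_kE$ and $\cD_k(\omega)=0$.
By \eqref{eq:pump}, each $\cD_k$ therefore preserves the space of
operators $\sigma+c\,\omega$ with $\sigma=E\sigma E$.
This space contains $I/d$. Positivity and trace preservation give the
first part of \eqref{eq:mixed}.

\emph{Time reversal.} Let $\check\Phi$ be the product of the same
channels in reverse order. Since each $P_j$ is symmetric,
$\check\Phi|_\cV$ is the transpose of $\Phi|_\cV$.
The block form gives $\check\Phi(z)=\check\sigma-\check p\,\omega$,
where $\check\sigma=E\check\sigma E\succeq0$ and
$\check p=\Tr\check\sigma$. For any state $\varrho$,
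\[
\Tr(E\,\Phi(\varrho))
=r\langle z,\Phi(\varrho-\omega)\rangle
=r\langle\check\sigma-\check p\,\omega,\varrho-\omega\rangle
=r\Tr(\check\sigma\varrho)+\check p\Tr(E\varrho).
\]
Thus $\Phi^\dagger(E)=r\check\sigma+\check pE$.
Taking $\varrho=I/d$ shows that $p=\check p$.
Since $0\preceq\check\sigma\preceq pE$, this proves \eqref{eq:mixed}.

\emph{Upper bounds.} Put $p_k=\Tr(E\,\Phi_k(t)(I/d))$.
The observable $\nh$ is permutation invariant, so \eqref{eq:paths} gives
\begin{equation}
q(t)=\EE\sum_kp_k,\qquad
\Tr(\nh\rho(t))=\EE\sum_k\Tr\bigl(\Phi_k(t)^\dagger(E)\rho_k(0)\bigr)
\le(r+1)q(t).
\label{eq:q-paths}
\end{equation}
Together with $I-\Theta_0\preceq\nh$, this proves \eqref{eq:fid-upper}
and the upper bound in \eqref{eq:fid-mixed}.

\emph{Lower bound.} We compare two stirred registers with two
independent ones, following the classical computation of
\citet[Proposition~VIII.1.7]{Liggett1985}. Let the Hermitian operators
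$Y_k$ solve the adjoint of \eqref{eq:reduced},
\[
\dot Y_k=\sum_jw_{jk}(Y_j-Y_k)+\cD_k^\dagger(Y_k),\qquad Y_k(0)=E.
\]
Fix $t$. Below, $\rho=\rho^{\rm mix}(s)$, and each $Y_k$ is evaluated at
$t-s$. The sum $\sum_k\Tr(\rho_kY_k)$ is constant in $s$, so
$\sum_k\Tr Y_k(t)/d=q(t)$. Define
\[
u(s)=\sum_{j\ne k}\Tr\bigl(\rho\,Y_j^{(j)}Y_k^{(k)}\bigr),
\qquad
v(s)=\sum_k\Tr(\rho_kY_k^2),
\]
where the first sum is over ordered pairs. Put $B_{jk}=Y_j-Y_k$.

In $u'$, the dissipative terms cancel against the derivatives of the
$Y_k$, as do the swaps that move only one of the two factors.
The remainder on the ordered pair of registers $(j,k)$ is $w_{jk}$ times
\[
(Y_k\otimes Y_j-Y_j\otimes Y_k)
-(Y_k-Y_j)\otimes Y_k-Y_j\otimes(Y_j-Y_k)
=-B_{jk}\otimes B_{jk}.
\]
This operator has no definite sign in general. However,
$-B\otimes B\preceq\frac12(B^2\otimes I+I\otimes B^2)$ for Hermitian $B$,
so
\[
u'(s)\le\sum_{j\ne k}w_{jk}\Tr(\rho_kB_{jk}^2).
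\]
On the other hand, \eqref{eq:reduced} gives
\[
v'(s)=\sum_{j\ne k}w_{jk}\Tr(\rho_kB_{jk}^2)
+\sum_k\Tr\Bigl(\rho_k\bigl[\cD_k^\dagger(Y_k^2)
-\{Y_k,\cD_k^\dagger(Y_k)\}\bigr]\Bigr).
\]
The bracket equals
$\sum_\ell[Y_k,J_{k,\ell}]^\dagger[Y_k,J_{k,\ell}]\succeq0$, where the
$J_{k,\ell}$ are jump operators of $\cD_k$. Hence $u'\le v'$.

The initial state is a product, so
$u(0)=q(t)^2-\sum_k(\Tr Y_k(t)/d)^2\le q(t)^2$.
Moreover, $v(0)\ge0$, $v(t)=q(t)$, and
$u(t)=\Tr(\nh^2\rho^{\rm mix}(t))-q(t)$. Integration yields
\[
\Tr(\nh^2\rho^{\rm mix}(t))\le q(t)^2+2q(t).
\]
Cauchy--Schwarz gives
$q(t)^2\le(1-F(t))\Tr(\nh^2\rho^{\rm mix}(t))$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}
\begin{proof}
\emph{Triangular form.} The Hermitian operators on one register form the
orthogonal sum $\mathbb RI\oplus\cV_0\oplus\cV_1$.
Let $\cH_{a,b}$ be spanned by the $N$-fold tensors with $a$ factors in
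$\cV_1$, $b$ factors in $\cV_0$, and all other factors equal to $I$.
These spaces decompose the Hermitian network operators orthogonally.
Extend $P_k$ to a map $\hat P_k$ by $\hat P_k(I)=0$, and set
\[
\cM=-\cS+\sum_k\hat P_k^{(k)}.
\]
This operator is symmetric and positive semidefinite, and it preserves
each $\cH_{a,b}$. The map $\cD_k+\hat P_k$ vanishes on $\cV$ and sends
$I$ into $\cV$. Hence $\cL+\cM$ raises the degree $a+b$ by one.
So $\cL$ is block triangular and has the same spectrum as $-\cM$.

The degree-one block of $\cM$ is $M_K$, so $\lams$ is an eigenvalue of
$\cM$. It remains to show that the positive eigenvalues on each nonzero
$\cH_{a,b}$ are at least $\lams$. If $b\ge1$, then $\cV_0\ne\{0\}$, and
\eqref{eq:rate-split} gives $K\lambda_2\ge\lams$.

\emph{At least two damped factors.} Let $a\ge2$, and apply
\eqref{eq:paths} with $-\hat P_k$ in place of $\cD_k$.
The path maps act as $T_k(t)$ on $\cV_1$ and as the identity on
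$\mathbb RI\oplus\cV_0$. If $X\in\cH_{a,b}$ is an elementary tensor whose
factors $i\ne j$ lie in $\cV_1$, Lemma~\ref{lem:moment} gives
\[
\|e^{-t\cM}X\|_2
\le\EE\bigl[\|T_i(t)\|_{\rm F}\|T_j(t)\|_{\rm F}\bigr]\|X\|_2
\le\tfrac12Nd^2e^{-2\alpha(K/2)t}\|X\|_2 .
\]
Such tensors span $\cH_{a,b}$. Letting $t\to\infty$ shows that every
eigenvalue on this space is at least $2\alpha(K/2)$, and hence at least
$\lams$ by \eqref{eq:half-gain}.

\emph{No damped factor.} On $\cH_{0,0}$ we have $\cM=0$.
On $\cH_{0,b}$ with $b\ge1$ we have $\cM=-\cS$, whose positive
eigenvalues are at least $K\lambda_2\ge\lams$ by \eqref{eq:aldous}.

\emph{One damped factor.} On $\cH_{1,0}$ the smallest eigenvalue is
$\alpha(K)$. Let $b\ge1$. Consider the span of the $(N-1)$-fold tensors
with $b$ factors in $\cV_0$ and all other factors $I$, and let
$\mathcal Z$ be its permutation-invariant subspace.
Let $\cH'\subseteq\cH_{1,b}$ be spanned by the tensors with an element of
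$\cV_1$ on one register and an element of $\mathcal Z$ on the others.
A swap changes only the position of the $\cV_1$ factor, and the
$\hat P_k$ act only on that factor.
Thus $\cH'\cong\cV_1^N\otimes\mathcal Z$ is invariant, and $\cM$ acts on
it as $M_K\otimes\id$. Its eigenvalues there are at least
$\alpha(K)\ge\lams$.

The orthogonal complement of $\cH'$ in $\cH_{1,b}$ is also invariant.
The orthogonal projection $\Sym$ maps $\cH_{1,b}$ into $\cH'$, so it
vanishes on this complement. There we drop the nonnegative local terms,
as in \citet[Proposition~3.2]{Zhu2026}, and obtain
$\cM\succeq-\cS\succeq K\lambda_2\,\id$ from \eqref{eq:aldous}.
This proves \eqref{eq:gap}.

\emph{Decay exponent.} The semigroup $e^{t\cL}$ is bounded, so the
eigenvalue zero has no nontrivial Jordan block.
Hence every trajectory converges, and $\Delta(t)$ is at most a
polynomial in $t$ times $e^{-\lams t}$.
Take a Hermitian eigenvector $X$ of $\cL$ with eigenvalue $-\lams$.
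It is traceless, so after scaling $X=\rho-\rho'$ for two states with
$\|X\|_1=2$. Their trajectories have the same limit, and therefore
$2e^{-\lams t}=\|e^{t\cL}(X)\|_1\le4\Delta(t)$.
This proves \eqref{eq:exponent}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unique}}
\begin{proof}
Put $\psi=\xt^{\otimes N}$, so that $\Theta_0=\proj\psi$.
By \eqref{eq:fid-upper}, every trajectory converges to $\Theta_0$.
Fix a trajectory and a time $t$, which we omit from the notation.
Let $v=(I-\Theta_0)\rho\,\psi$. Then
\[
\rho-\Theta_0=-(1-F)\Theta_0+(I-\Theta_0)\rho(I-\Theta_0)
+\ketbra v\psi+\ketbra\psi v .
\]
The triangle inequality gives the upper bound below. Testing against the
norm-one observables $I-2\Theta_0$ and, for $v\ne0$,
$(\ketbra v\psi+\ketbra\psi v)/\|v\|$ gives the lower bound:
\begin{equation}
\max\{1-F,\|v\|\}\le\frac12\|\rho-\Theta_0\|_1\le1-F+\|v\|.
\label{eq:split}
\end{equation}

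\emph{Node coherences.} Every one-register state satisfies
\[
\|E\varrho\,\xt\|^2\le\bra{\xt}\varrho\ket{\xt}\Tr(E\varrho)
\le\min\{1/4,\Tr(E\varrho)\}.
\]
Every vector of $\xt^\perp$ with norm at most $1/2$ equals
$E\varrho\,\xt$ for some pure state $\varrho$.
Hence $\chi(t)$ is the maximum of $\|\bm c(t)\|$ over all initial network
states. Using \eqref{eq:fid-upper} and the definition of $\chi$, we get
\begin{equation}
\chi(t)^2\le2q(t),\qquad
\chi(t+s)\le e^{-\lamc s}\chi(t),\qquad
\frac12e^{-\lamc t}\le\chi(t)\le\frac{\sqrt N}2e^{-\lamc t}.
\label{eq:chi}
\end{equation}

\emph{One register outside the target.}
Identify $\bm\phi\in(\xt^\perp)^N$ isometrically with the vector
$\sum_k\xt\otimes\cdots\otimes\phi_k\otimes\cdots\otimes\xt$ in the range
of $\Theta_1$. For $\|\bm\phi\|=1$, put
$O=\sum_k(\ketbra{\xt}{\phi_k})^{(k)}$. Then
\[
\Tr(\rho\,O)=\langle\bm\phi,\bm c\rangle,\qquad
\Tr(\rho\,\Theta_0O)=\langle\bm\phi,\Theta_1v\rangle .
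\]
For any network vector $\xi$, we have
$\|O\xi\|\le\sum_k\|\phi_k\|\|E^{(k)}\xi\|
\le\langle\xi,\nh\xi\rangle^{1/2}$. Thus $O^\dagger O\preceq\nh$.
Cauchy--Schwarz and \eqref{eq:fid-upper} give
\[
|\Tr(\rho(I-\Theta_0)O)|\le(1-F)^{1/2}\Tr(\nh\rho)^{1/2}\le2q .
\]
Maximizing over $\bm\phi$ yields
\begin{equation}
\|\Theta_1v-\bm c\|\le2q .
\label{eq:one}
\end{equation}

\emph{Several registers outside the target.}
Here we apply Cauchy--Schwarz before averaging over the clocks.
Let $\tilde\rho$ be the random state inside the expectation in
\eqref{eq:paths}, and let $p_k$ be as in \eqref{eq:q-paths}.
Since $\Theta_{\ge2}\preceq\sum_{j<k}E^{(j)}E^{(k)}$,
\eqref{eq:mixed} gives
\[
\|\Theta_{\ge2}\tilde\rho\,\psi\|^2
\le\Tr(\Theta_{\ge2}\tilde\rho)
\le\sum_{j<k}\|\Phi_j^\dagger(E)\|\,\|\Phi_k^\dagger(E)\|
\le2\Bigl(\sum_kp_k\Bigr)^2 .
\]
Taking the square root and then the expectation yields
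\begin{equation}
\|\Theta_{\ge2}v\|\le\sqrt2\,q .
\label{eq:several}
\end{equation}

\emph{Two-sided estimate.} By \eqref{eq:one}, \eqref{eq:several}, and
orthogonality, $\|v\|\le\chi+\sqrt6\,q$.
Then \eqref{eq:split} and \eqref{eq:fid-upper} give
$\Delta\le(2+\sqrt6)q+\chi\le\frac92q+\chi$.
Conversely, \eqref{eq:split}, \eqref{eq:fid-mixed}, and \eqref{eq:one}
give
\begin{equation}
\Delta\ge\frac q{2+q},\qquad\Delta\ge\chi-2q .
\label{eq:lower}
\end{equation}
If $q\ge1$, then $\Delta\ge1/3$. Otherwise $q\le3\Delta$ and
$\chi\le7\Delta$. This proves the first two inequalities in
\eqref{eq:two-sided}.

\emph{Rates.} The injective map
$\bm u\mapsto(\ketbra{u_k}{\xt}+\ketbra{\xt}{u_k})_k$ intertwines $H$
with $M_K$, so $\lamc\ge\lams$. We already know that $\lamp\ge\lams$.
By \eqref{eq:q-decay} and \eqref{eq:chi},
\begin{equation}
\Delta(t)\le\frac92q(t)+\chi(t)
\le\frac92Ne^{-\lamp t}+\frac{\sqrt N}2e^{-\lamc t}
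\le5Ne^{-\lams t}.
\label{eq:two-rates}
\end{equation}
Comparison with \eqref{eq:exponent} gives $\lams=\min\{\lamp,\lamc\}$.
Also, \eqref{eq:chi} gives $\frac14e^{-2\lamc t}\le2Ne^{-\lamp t}$ for
all $t$, so $\lamp\le2\lamc$.

\emph{Cutoff.} For $s\ge0$, \eqref{eq:q-decay} and \eqref{eq:chi} give
\[
\Delta(t_\star+s)\le\Bigl(\frac92+\sqrt2\Bigr)e^{-\lams s}
\le6e^{-\lams s}.
\]
For $0\le s\le t_\star$ we have $q(t_\star-s)\ge e^{\lams s}$, so
\eqref{eq:lower} gives $\Delta(t_\star-s)>1-2e^{-\lams s}$.
These two bounds prove \eqref{eq:window}.
In particular, $\lams|\tmix(1/4)-t_\star|$ is bounded, and
$\lams t_\star\to\infty$ implies cutoff.
Conversely, \eqref{eq:exponent} gives
$\lams\tmix(\varepsilon)\ge\log(1/(2\varepsilon))$.
Under cutoff it follows that
$\liminf\lams\tmix(1/4)\ge\log(1/(2\varepsilon))$ for every
$\varepsilon$, so $\lams\tmix(1/4)\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gain}}
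\begin{proof}
Testing $H$ on constant tuples gives $\lamc\le\mu/(2N)$.
Since $\lamp\le2\lamc$, both rates are at most $K\lambda_2/2$.
Let $\bm\phi$ be an eigenvector of $M_K$ or $H$ with eigenvalue
$\theta\le K\lambda_2/2$, and let $\bar\phi$ be the average of its
components. In the corresponding Hilbert norms, dropping the local terms
gives
$\theta\|\bm\phi\|^2\ge K\lambda_2(\|\bm\phi\|^2-N\|\bar\phi\|^2)$.
Hence
\begin{equation}
N\|\bar\phi\|^2\ge\frac12\|\bm\phi\|^2 .
\label{eq:spread}
\end{equation}

\emph{Population.} Let
$\bm\phi=\lim_{t\to\infty}e^{\lamp t}e^{-tM_K}\bm z$, which is the
nonzero projection of $\bm z$ onto the $\lamp$-eigenspace.
By \eqref{eq:paths} and \eqref{eq:mixed}, each component of
$e^{-tM_K}\bm z$ lies in the closed convex cone
\[
\{\sigma-\Tr(\sigma)\proj{\xt}:\ \sigma=E\sigma E\succeq0\}.
\]
So $\bar\phi=\sigma-p\proj{\xt}$ lies in this cone, with $p=\Tr\sigma$.
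We have $\|\bar\phi\|_2^2\le2p^2$ and
$\|\bm\phi\|_2^2=\langle\bm z,\bm\phi\rangle=Np$.
Now \eqref{eq:spread} gives $p\ge1/4$, and \eqref{eq:q} gives
\begin{equation}
q(t)\ge\|\bm\phi\|_2^2\,e^{-\lamp t}\ge\frac N4e^{-\lamp t}.
\label{eq:q-lower}
\end{equation}

\emph{Coherence.} Let $\bm\phi$ be a unit $\lamc$-eigenvector of $H$,
and take $\bm u=\one\otimes\bar\phi/\|\bar\phi\|$. By \eqref{eq:spread},
\[
\chi(t)\ge\frac12|\langle\bm\phi,e^{-tH}\bm u\rangle|
=\frac N2\|\bar\phi\|e^{-\lamc t}\ge\frac{\sqrt N}4e^{-\lamc t}.
\]
Thus $q+\chi\ge R/4$. The bounds on $\Delta$ in \eqref{eq:large-gain}
follow from \eqref{eq:two-sided} and \eqref{eq:two-rates}.

\emph{Mixing time.} We have
$R(t_\varepsilon+s)\le2\varepsilon e^{-\lams s}$ for $s\ge0$, so
$\tmix(\varepsilon)\le t_\varepsilon+\log9/\lams$.
For $0\le s\le t_\varepsilon$, we have
$R(t_\varepsilon-s)\ge\varepsilon e^{\lams s}$.
If $\varepsilon<1/10$, this gives
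$\tmix(\varepsilon)\ge t_\varepsilon-\log40/\lams$.

For the remaining range, \eqref{eq:lower} and \eqref{eq:q-lower} give
\begin{equation}
\tmix(1/2)\ge\frac{\log(N/8)}{\lamp}.
\label{eq:half}
\end{equation}
If $1/10\le\varepsilon\le1/2$, then $\lamp\le2\lamc$ gives
$t_\varepsilon\le\log N/\lamp+\log10/\lams$.
Hence $\tmix(\varepsilon)\ge t_\varepsilon-\log80/\lams$.
Since $\log80<5$, this proves \eqref{eq:large-gain}.

Finally, \eqref{eq:q-decay} and \eqref{eq:q-lower} give
$\log(N/4)\le\lamp t_\star\le\log N$.
Since $\lamp\le2\lams$, the cutoff statement follows from
\eqref{eq:window}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:data}}
\begin{proof}
\emph{Limiting rate.} Put $\tau=\Tr Q^+\ge1/\mu$. By \eqref{eq:form} and
$\bra{\at_k}Z\ket{\at_k}^2\le\bra{\at_k}Z^2\ket{\at_k}$,
\[
\Tr(QZ^2)\le N\langle Z,\bar P(Z)\rangle\le(1+1/m)\Tr(QZ^2),
\qquad Z\in\cV .
\]
Here $\cV_0=\{0\}$, so $\lamb$ is the minimum Rayleigh quotient of
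$\bar P$. The choice $Z=Q^+-\tau\proj{\xt}$ has $\Tr(QZ^2)=\tau$ and
$\|Z\|_2^2\ge\tau^2$, which proves the upper bound.

For general $Z\in\cV$, put $B=EZE$ and $u=EZ\xt$. Then
\[
\|Z\|_2^2=(\Tr B)^2+\|B\|_2^2+2\|u\|^2,\qquad
\Tr(QZ^2)=\Tr(QB^2)+u^\dagger Qu .
\]
Cauchy--Schwarz gives $(\Tr B)^2\le\tau\Tr(QB^2)$.
Also $\mu\|B\|_2^2\le\Tr(QB^2)$ and $\mu\|u\|^2\le u^\dagger Qu$.
Thus $\|Z\|_2^2\le(\tau+1/\mu)\Tr(QZ^2)$, which proves the lower bound.

\emph{Mixing time.} If $K\lambda_2\ge2\gamma_{\max}$, then
\eqref{eq:known-rates} and \eqref{eq:data} give
$N\tau/2\le1/\lams\le4N\tau$.
Theorem~\ref{thm:gain} applies because $\mu\le\Tr Q\le N\gamma_{\max}$.
By \eqref{eq:exponent}, \eqref{eq:half}, $\lamp\le2\lams$, and
\eqref{eq:two-sided},
\[
\max\Bigl\{\log\frac1{2\varepsilon},\frac12\log\frac N8\Bigr\}
\le\lams\tmix(\varepsilon)\le\log\frac{5N}\varepsilon .
\]
For $\varepsilon\le1/4$, both sides are within universal factors of
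$\log(N/\varepsilon)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:multiple}}
\begin{proof}
\emph{Limit and upper bound.} The operator $\cD_k(\varrho)$ is traceless,
and its compression to $\cN$ is a multiple of $\Pi_\cN$.
Hence $\Lambda\circ\cD_k=0$. Since $\Lambda^{\otimes N}$ commutes with
swaps,
\[
\Lambda^{\otimes N}(\rho(t))=e^{t\cS}\bigl(\Lambda^{\otimes N}(\rho(0))\bigr).
\]
This state is within trace distance $\Delta_{\rm sw}(t)$ of
$\Sym(\Lambda^{\otimes N}(\rho(0)))$, and $\Delta_{\rm sw}(t)\to0$ by
\eqref{eq:aldous}.

The channel $\Lambda^{\otimes N}$ fixes $\Theta_0\rho\,\Theta_0$.
By trace-norm contraction and Cauchy--Schwarz,
\[
\frac12\|\rho-\Lambda^{\otimes N}(\rho)\|_1
\le\|\rho-\Theta_0\rho\,\Theta_0\|_1
\le\|(I-\Theta_0)\rho\|_1+\|\Theta_0\rho(I-\Theta_0)\|_1
\le2\sqrt{1-F}.
\]
With \eqref{eq:fid-upper}, this identifies the limit and proves the upper
bound in \eqref{eq:multiple}.

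\emph{Lower bounds.} By \eqref{eq:paths} and the block form in
\eqref{eq:mixed}, $\rho^{\rm mix}(t)$ is the sum of
$F(t)\,\omega^{\otimes N}$ and a positive operator supported on the range
of $I-\Theta_0$. Its trace distance from $\omega^{\otimes N}$ is therefore
$1-F(t)$, and \eqref{eq:fid-mixed} gives \eqref{eq:multiple-mixed}.
States supported on $\cN^{\otimes N}$ evolve by $e^{t\cS}$, so
$\Delta\ge\Delta_{\rm sw}$. Together these prove the lower bound in
\eqref{eq:multiple}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inconsistent}}
\begin{proof}
Here $\cV_1=\cV$, so $\alpha=\lams$ at every gain.
We use the diamond norm $\|\cdot\|_\diamond$
\citep[Ch.~3]{Watrous2018}. It dominates the induced trace norm, is
multiplicative under tensor products, equals one on channels, and is at
most the trace norm of the unnormalized Choi matrix.

Write $\Phi_k(t)=\Omega_k+\Xi_k$, where
$\Omega_k(\varrho)=\Tr(\varrho)\,\Phi_k(t)(I/d)$ is a channel.
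The map $\Xi_k$ annihilates $I$ and equals $T_k(t)$ on $\cV$.
Its Choi matrix has size $d^2\times d^2$ and Hilbert--Schmidt norm
$\|T_k(t)\|_{\rm F}$. Hence
$\|\Xi_k\|_\diamond\le d\|T_k(t)\|_{\rm F}$, and Lemma~\ref{lem:moment}
gives
\begin{equation}
\EE\Bigl(\sum_k\|\Xi_k\|_\diamond\Bigr)^2
\le N^2d^4e^{-2\lams(K/2)t}.
\label{eq:diamond}
\end{equation}

\emph{First-order expansion.} Telescoping gives
\begin{equation}
\bigotimes_k\Phi_k-\bigotimes_k\Omega_k
=\sum_j\Bigl(\bigotimes_{k<j}\Phi_k\Bigr)\otimes\Xi_j\otimes
\Bigl(\bigotimes_{k>j}\Omega_k\Bigr).
\label{eq:telescope}
\end{equation}
The map $\bigotimes_k\Omega_k$ annihilates traceless operators.
For such $X$, \eqref{eq:paths} and \eqref{eq:diamond} therefore give
$\|e^{t\cL}(X)\|_1\le Nd^2e^{-\lams(K/2)t}\|X\|_1$.
A stationary state exists by Theorem~\ref{thm:gap}.
Applying the estimate to differences of states proves uniqueness and the
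first bound in \eqref{eq:inconsistent}.

\emph{Second-order expansion.} Write $\lams=\lams(K)$.
Expand each $\bigotimes_{k<j}\Phi_k$ in \eqref{eq:telescope} in the same
way. This produces the terms $\Xi_j\otimes\bigotimes_{k\ne j}\Omega_k$
and, for each pair $i<j$, one term with factors $\Xi_i$, $\Xi_j$, and
channels elsewhere. Terms of the first kind annihilate any operator $W$
whose one-node marginals all vanish. For such $W$, \eqref{eq:diamond}
and \eqref{eq:half-gain} give
\begin{equation}
\|e^{t\cL}(W)\|_1
\le\EE\sum_{i<j}\|\Xi_i\|_\diamond\|\Xi_j\|_\diamond\,\|W\|_1
\le\frac12N^2d^4e^{-\lams t}\|W\|_1 .
\label{eq:no-marginals}
\end{equation}

\emph{Removing the marginals.} Let $X$ be a difference of two network
states, and let $\bm Z(s)=e^{-sM_K}\bm Z(0)$ be the tuple of marginals of
$e^{s\cL}(X)$. Define
\[
V(s)=d^{-(N-1)}\sum_kZ_k(s)^{(k)} .
\]
The marginals of $V(s)$ are $\bm Z(s)$.
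Since $\|\bm Z(0)\|_2\le\sqrt{2N}$ and $d\ge2$,
\[
\|V(s)\|_1\le\sum_k\|Z_k(s)\|_1
\le\sqrt{Nd}\,\|\bm Z(s)\|_2\le Nd\,e^{-\lams s}.
\]
Let $n=\max\{1,\lceil\lams t\rceil\}$ and $h=t/n$, so that
$\lams h\le1$. Put
\[
W_0=X-V(0),\qquad
W_l=e^{h\cL}\bigl(V((l-1)h)\bigr)-V(lh)\quad(1\le l\le n).
\]
By \eqref{eq:reduced}, all marginals of each $W_l$ vanish.
Moreover, $\|W_l\|_1\le4Nd\,e^{-\lams lh}$ for $0\le l\le n$.
Telescoping in time gives
\[
e^{t\cL}(X)=V(t)+\sum_{l=0}^ne^{(t-lh)\cL}(W_l).
\]
Applying \eqref{eq:no-marginals} to each summand and using
$n\le1+\lams t$, we obtain
\[
\frac12\|e^{t\cL}(X)\|_1
\le\Bigl(\frac{Nd}2+(n+1)N^3d^5\Bigr)e^{-\lams t}
\le N^3d^5(3+\lams t)e^{-\lams t}.
\]
This is the second bound in \eqref{eq:inconsistent}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Caputo et~al.(2010)]{CLR2010}
Caputo, P., Liggett, T.~M. \& Richthammer, T. (2010),
`Proof of Aldous' spectral gap conjecture',
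\emph{Journal of the American Mathematical Society} \textbf{23}(3), 831--851.

\bibitem[Cesi(2020)]{Cesi2020}
Cesi, F. (2020),
`On the spectral gap of some Cayley graphs on the Weyl group $W(B_n)$',
\emph{Linear Algebra and its Applications} \textbf{586}, 274--295.

\bibitem[Ghosh(2023)]{Ghosh2023}
Ghosh, S. (2023),
`Aldous-type spectral gap results for the complete monomial group',
arXiv preprint.

\bibitem[Jiang et~al.(2026)]{JRWS2026}
Jiang, C., Ren, Z., Wang, L. \& Shi, G. (2026),
`Quantum network flows that solve linear equations', arXiv:2611.16808.

\bibitem[Kastoryano et~al.(2012)]{KRW2012}
Kastoryano, M.~J., Reeb, D. \& Wolf, M.~M. (2012),
`A cutoff phenomenon for quantum Markov chains',
\emph{Journal of Physics A} \textbf{45}, 075307.

\bibitem[Levhari and Puder(2026)]{LP2026}
Levhari, N. \& Puder, D. (2026),
`Aldous-type spectral gaps in generalized symmetric groups',
arXiv:2605.22101.

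\bibitem[Liggett(1985)]{Liggett1985}
Liggett, T.~M. (1985), \emph{Interacting Particle Systems}, Springer.

\bibitem[Mazzarella et~al.(2015)]{MST2015}
Mazzarella, L., Sarlette, A. \& Ticozzi, F. (2015),
`Consensus for quantum networks: Symmetry from gossip interactions',
\emph{IEEE Transactions on Automatic Control} \textbf{60}(1), 158--172.

\bibitem[Salez(2023)]{Salez2023}
Salez, J. (2023),
`Universality of cutoff for exclusion with reservoirs',
\emph{Annals of Probability} \textbf{51}(2); arXiv:2201.03463.

\bibitem[Schulman and Sinclair(2026)]{SS2026}
Schulman, L.~J. \& Sinclair, A. (2026),
`Mixing times and spectra of non-equilibrium symmetric exclusion
processes on general graphs', arXiv:2607.22991.

\bibitem[Shang(2026)]{Shang2026}
Shang, Z.-X. (2026),
`A simple quantum linear-system solver via dissipation', arXiv:2609.12284.

\bibitem[Shi et~al.(2016)]{SDPJ2016}
Shi, G., Dong, D., Petersen, I.~R. \& Johansson, K.~H. (2016),
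`Reaching a quantum consensus: Master equations that generate
symmetrization and synchronization',
\emph{IEEE Transactions on Automatic Control} \textbf{61}(2), 374--387.

\bibitem[Watrous(2018)]{Watrous2018}
Watrous, J. (2018), \emph{The Theory of Quantum Information},
Cambridge University Press.

\bibitem[Zhu(2026)]{Zhu2026}
Zhu, H. (2026),
`Random walks on wreath products and spectral gaps for coloured
interchange processes', arXiv:2608.20613.

\end{thebibliography}

\end{document}
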